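# Sharp Approximation Rates for Randomly Initialized Neural Networks with Any Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow network with randomly drawn hidden parameters is linear in its remaining coefficients, which makes it convenient for adaptive control. Lekang and Lamperski showed that such a network can imitate a trained one for any Lipschitz activation, at a slow rate. This paper identifies the optimal rate for every locally square integrable activation, when the parameters lie in a compact set with nonzero weights. With $n$ inputs and $R$ basis functions, it is the error of approximating the activation by a univariate polynomial of degree proportional to $R^{1/n}$. No subspace of dimension $R$ does better, and independently sampled neurons attain this rate with at most logarithmic oversampling. The lower bound assumes no smoothness, and follows from Skoda's division theorem. For algebraic rates, training the hidden layer gains a factor equal to the square root of the width and, up to logarithms, no more. We also give supremum norm bounds and apply them to model reference adaptive control.

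## I. Introduction

Neural network versions of Model Reference Adaptive Control (MRAC) fix a vector of basis functions and adapt only their coefficients [1]. Their analysis assumes that these functions approximate the unknown nonlinearity. Classical theorems such as [2] provide good networks, but the hidden parameters of those networks depend on the target, which the designer does not know.

Lekang and Lamperski [3] proposed to bridge this gap for general activations. They start from a *base approximation* with unknown parameters and a known bound on its coefficient sum. They mollify it in parameter space and then sample $R$ neurons. For Lipschitz activations on $\mathbb R^n$, their optimized $L_2$ bound is $O(R^{-1/(2n+4)})$. For activations that are only bounded, their bound does not tend to zero. This leaves open what the true cost of random initialization is, and which property of the activation decides it.

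Several special cases are understood. In [4] and [5], random ReLU and sigmoidal networks are analyzed for smooth targets. In [6], Siegel and Xu find the Kolmogorov widths and trained rates for powers of the ReLU. In [7], Wu and Long relate widths to a kernel spectrum when the inputs lie on a sphere. In [8], random features are shown to behave like polynomials of a fixed degree as $n\to\infty$. Both [7] and [8] rely on rotation invariance, which diagonalizes the problem. For general features, [9] and [10] obtain bounds in terms of kernel eigenvalues by sampling from a leverage density adapted to the kernel. In [10], those eigenvalues are bounded from above for smooth and analytic activations. We know of no matching lower bound for general activations on a full-dimensional domain.

Our primary contribution is such a bound. Let $E_m(\sigma)$ be the $L_2$ error of the best polynomial approximation of degree $m$ to the activation $\sigma$. Let $d_R$ be the least error with which one $R$-dimensional subspace approximates all base approximations of coefficient sum at most one. We prove that

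$$c\,E_{CR^{1/n}}(\sigma)\ \le\ d_R\ \le\ C\,E_{cR^{1/n}}(\sigma),$$

with constants that do not depend on $\sigma$. The two polynomial errors are measured on intervals inside and around the range of inputs to the activation. The right inequality is elementary, and the left one is the main result. We then show that ordinary random initialization attains this rate, measure what training adds, and extend the upper bound to the supremum norm.

Section II fixes notation and Section III gives background. Section IV treats arbitrary subspaces, and Section V treats random and trained networks. Section VI contains the supremum norm bound and the application to MRAC. Section VII concludes, and the appendices contain the proofs.

## II. Notation

We write $\|\cdot\|$ for Euclidean and Hilbert space norms, $B_x(r)$ for a closed ball, and $|A|$ for Lebesgue measure. The norm of $L_p(A)$ is $\|\cdot\|_{p,A}$. The univariate polynomials of degree at most $m$ form $\mathcal P_m$.

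A parameter is $\gamma=[w^\top\ b]^\top\in\mathbb R^{n+1}$, and $X=[x^\top\ 1]^\top$. For any univariate function $\tau$, we set $\tau_\gamma(x)=\tau(\gamma^\top X)$.

Positive constants $c,C$ may change between lines. They depend only on $n$ and on $\mathcal K,\Upsilon,P,I_\pm$ in Assumption 1. In particular, **they do not depend on the activation**. The notation $\asymp$ denotes two-sided bounds whose constants may also depend on the activation.

## III. Background on Base Approximations and Their Widths

**Assumption 1.**

1. The input set $\mathcal K\subset\mathbb R^n$ and the parameter set $\Upsilon\subset(\mathbb R^n\setminus\{0\})\times\mathbb R$ are compact with nonempty interior.
2. The sampling density $P$ is at least $P_{\min}>0$ on a neighborhood of $\Upsilon$.
3. $I_-$ and $I_+$ are nondegenerate compact intervals such that
$$I_-\subset\{\gamma^\top X:\gamma\in\operatorname{int}\Upsilon,\ x\in\operatorname{int}\mathcal K\},\qquad \{\gamma^\top X:\gamma\in\Upsilon,\ x\in\mathcal K\}\subset\operatorname{int}I_+ .$$
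4. The activation $\sigma:\mathbb R\to\mathbb R$ is Borel and locally square integrable.

If $\mathcal K$ and $\Upsilon$ are convex, then $I_-$ and $I_+$ can be chosen arbitrarily close to each other. Condition 2 corresponds to sampling from the expanded parameter set of [3].

Following [3], base approximations and random approximations have the forms

$$\widehat f_N=\sum_{i=1}^N\theta_i\sigma_{\gamma_i},\qquad \widehat F_R=\sum_{j=1}^R\vartheta_j\sigma_{\boldsymbol\gamma_j},$$

where $\gamma_i\in\Upsilon$ and the $\boldsymbol\gamma_j$ are iid with density $P$. Let $\mathcal N$ be the set of base approximations, of any width, with $\sum_i|\theta_i|\le1$. Results for a general coefficient bound follow by scaling. Let $V_R$ be the span of the sampled neurons.

Distances are taken in $L_2(\mathcal K)$ unless stated otherwise. The Kolmogorov width of $\mathcal N$ is

$$d_R=\inf_{\dim W\le R}\ \sup_{f\in\mathcal N}\operatorname{dist}(f,W)=\inf_{\dim W\le R}\ \sup_{\gamma\in\Upsilon}\operatorname{dist}(\sigma_\gamma,W).$$

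We compare it with the univariate quantities

$$E_m(\sigma;I)=\min_{q\in\mathcal P_m}\|\sigma-q\|_{2,I},\qquad E_m^\infty(\sigma)=\min_{q\in\mathcal P_m}\|\sigma-q\|_{\infty,I_+}.$$

Noninteger degrees are rounded down.

## IV. Approximations from a Fixed Subspace

In this section, we bound the error of every linear method from below. We first treat complex exponentials, and then pass to all activations.

### A. Exponential Activations

Let $Q=[0,1]^n$. Given $w_0\in\mathbb R^n$, $s>0$ and $R\ge1$, define

$$\omega(v,y)=s(w_0+sv)^\top y,\quad a=\max_{Q\times Q}|\omega|,\quad k_0=\lceil(2R)^{1/n}\rceil,\quad Z=2\pi k_0/s^2 .\tag{1}$$

**Lemma 1.** *For every complex subspace $W\subset L_2(Q)$ of dimension at most $R$, and every $\zeta\in\mathbb C$,*

$$\left(\int_Q\operatorname{dist}_{L_2(Q)}\big(e^{i\zeta\omega(v,\cdot)},W\big)^2dv\right)^{1/2}\ \ge\ \frac{e^{-n}}2\,e^{-3a|\operatorname{Im}\zeta|}\min\{1,|\zeta|/Z\}^{nk_0}.$$

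*Proof:* See Appendix II.

Apart from the zero at the origin, the only loss is exponential in $\operatorname{Im}\zeta$. Under the Fourier transform, this loss will correspond to a small range of biases.

### B. Main Result

**Theorem 1.** *Let Assumption 1 hold and $R\ge1$. Every subspace $W\subset L_2(\mathcal K)$ of dimension at most $R$ satisfies*

$$E_{CR^{1/n}}(\sigma;I_-)^2\ \le\ C\int_\Upsilon\operatorname{dist}(\sigma_\gamma,W)^2\,d\gamma .\tag{2}$$

*Moreover,*

$$c\,E_{CR^{1/n}}(\sigma;I_-)\ \le\ d_R\ \le\ C\,E_{cR^{1/n}}(\sigma;I_+).\tag{3}$$

*Proof:* See Appendix III.

*Proof Sketch:* The residuals of the exponential neurons, after projection onto $W$, form a vector-valued entire function $F(\zeta)$. Take a test function $\phi$ orthogonal to polynomials of degree $CR^{1/n}$. Its Fourier transform vanishes to high order at zero. By Lemma 1 and Skoda's theorem [11], this transform can be divided by $F$ with a bounded quotient. Transforming back expresses $\int\phi\,\sigma$ through the residuals of the neurons $\sigma_\gamma$, for every $\sigma$ at once.

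The idea of passing from exponentials to general functions by division comes from Ehrenpreis's fundamental principle [12]. The upper bound in (3) is the familiar substitution of a polynomial for the activation, as in [13].

**Remark 1.** Theorem 1 is also an inverse theorem. For example, if $d_R=O(e^{-\beta R^{1/n}})$ for some $\beta>0$, then Bernstein's theorem shows that $\sigma$ agrees almost everywhere on $I_-$ with an analytic function. Inequality (2) has no remainder term involving the size of $\sigma$, so it remains informative however fast the errors decay.

## V. Randomly Initialized Approximations

In this section, we compare random neurons first with the best subspace, and then with trained neurons.

### A. Attaining the Width

**Theorem 2.** *Let Assumption 1 hold, let $m\ge1$ be an integer, and let $\nu\in(0,1)$. For $f\in\mathcal N$, consider the existence of a random approximation with*

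$$\|f-\widehat F_R\|_{2,\mathcal K}\le C\,E_m(\sigma;I_+),\qquad\|\vartheta\|\le C.\tag{4}$$

*i) If $f$ is fixed and has $N$ neurons, and $R\ge Cm^n\log(2N/\nu)$, one exists with probability at least $1-\nu$.*

*ii) If $R\ge Cm^n\log(2m/\nu)$, then with probability at least $1-\nu$ one exists for every $f\in\mathcal N$ simultaneously.*

*Proof:* See Appendix IV.

*Proof Sketch:* All neurons lie near a polynomial space of dimension $O(m^n)$. A leave-one-out argument, adapted from [14], shows that a *typical* neuron is close to the span of $O(m^n)$ random ones. An affine change of the input moves a typical neuron onto any prescribed one. It changes the sampling density by only a bounded factor.

Thus one density serves all activations. When the rate is algebraic, no logarithm is needed in mean square.

**Corollary 1.** *If $E_m(\sigma;I_\pm)\asymp m^{-\alpha}$ for some $\alpha>0$, then*

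$$\sup_{f\in\mathcal N}\big(\mathbb E\operatorname{dist}(f,V_R)^2\big)^{1/2}\ \asymp\ d_R\ \asymp\ R^{-\alpha/n}.$$

*Proof:* See Appendix IV.

### B. Comparison with Trained Networks

Now allow the hidden parameters to depend on the target, and define

$$\varepsilon_N(S)=\sup_{f\in\mathcal N}\ \inf\Big\{\|f-\widehat f_N\|_{2,\mathcal K}:\ \gamma_1,\dots,\gamma_N\in\Upsilon,\ \sum_i|\theta_i|\le S\Big\}.$$

**Theorem 3.** *Let Assumption 1 hold.*

*i) If $m\ge1$, $N\ge Cm^n$ and $S\ge3\sqrt N$, then $\varepsilon_N(S)\le CN^{-1/2}E_m(\sigma;I_+)$.*

*ii) For all $N\ge1$, $S>0$ and integers $M\ge2$, with $L=N\log M$,*

$$\varepsilon_N(S)\ \ge\ c\,L^{-1/2}E_{CL^{1/n}}(\sigma;I_-)-CS\,E_M(\sigma;I_+).$$

*Proof:* See Appendix V.

Part i) uses Maurey's lemma [15]. Part ii) combines Theorem 1 with the sign-counting method of [16], [17], which Maiorov applied to ridge functions [18].

Suppose that $E_m(\sigma;I_\pm)\asymp m^{-\alpha}$ and that $S\ge3\sqrt N$ grows at most polynomially in $N$. Take $M$ to be a large power of $N$. Then $\varepsilon_N(S)$ lies between multiples of $(N\log N)^{-1/2-\alpha/n}$ and $N^{-1/2-\alpha/n}$. Up to logarithms, the gain from training is therefore $\sqrt N$.

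**Remark 2.** If $0\in\operatorname{int}I_-$, classical univariate estimates give the following orders. In the last column, the lower bound has $N\log N$ in place of $N$.

| Activation | $E_m$ | Width $d_R$ | Trained error |
|---|---|---|---|
| step | $m^{-1/2}$ | $R^{-1/(2n)}$ | $N^{-1/2-1/(2n)}$ |
| ReLU | $m^{-3/2}$ | $R^{-3/(2n)}$ | $N^{-1/2-3/(2n)}$ |
| ELU, softsign | $m^{-5/2}$ | $R^{-5/(2n)}$ | $N^{-1/2-5/(2n)}$ |
| tanh, logistic | $e^{-\Theta(m)}$ | $e^{-\Theta(R^{1/n})}$ | $e^{-\Theta(N^{1/n})}$ |
| sine, erf, GELU | $e^{-\Theta(m\log m)}$ | $e^{-\Theta(R^{1/n}\log R)}$ | $e^{-\Theta(N^{1/n}\log N)}$ |

The first two rows recover the exponents of [6]. By Theorem 2, random neurons attain the width column uniformly over $\mathcal N$, with $R/\log R$ in place of $R$. This logarithm cannot always be removed. For the step activation with $n=1$ and uniform $P$, the sampled jumps leave gaps of order $(\log R)/R$.

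## VI. Application

Adaptive control needs pointwise bounds. We obtain them from a more efficient version of the mollified integral representation of [3], and then apply them to MRAC.

### A. Error Bounds in $L_\infty$

**Lemma 2.** *Let Assumption 1 hold with $\sigma$ continuous. For $\gamma_0\in\Upsilon$, an integer $m\ge1$ and $0<r\le c$, there is a function $g$ supported in $B_{\gamma_0}(4r)$ such that*

$$\Big\|\sigma_{\gamma_0}-\int g(\gamma)\sigma_\gamma\,d\gamma\Big\|_{\infty,\mathcal K}\le CE_m^\infty(\sigma),\qquad\int g^2\le Cm^nr^{-2n-1}\log^n(m/r).$$

*Proof:* See Appendix VI.

The bump function of [3] at resolution $1/m$ has squared norm of order $m^{n+1}$. The signed function $g$ saves a power of $m$, and it benefits from all the smoothness that $\sigma$ has.

**Theorem 4.** *Let Assumption 1 hold with $\sigma$ continuous. Let $M\ge m\ge1$ be integers, $\nu\in(0,1)$, and $R\ge Cm^n\log^{3n+4}(2M/\nu)$. With probability at least $1-\nu$, every $f\in\mathcal N$ has a random approximation with $\|\vartheta\|\le C$ and*

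$$\|f-\widehat F_R\|_{\infty,\mathcal K}\ \le\ \delta_R:=C\big(E_m^\infty(\sigma)+\sqrt R\,E_M^\infty(\sigma)\big).$$

*Proof:* See Appendix VII.

The proof repeatedly corrects a residual with fresh samples, as in the golfing scheme of [19]. If $E_m^\infty(\sigma)=O(m^{-\alpha})$, taking $M$ to be a large power of $R$ gives the rate $R^{-\alpha/n}$ up to logarithms.

### B. Application to MRAC

Consider the plant

$$\dot x_t=Ax_t+B\big(u_t+f(x_t)\big)$$

with unknown $f:\mathbb R^n\to\mathbb R^\ell$, and let $\mathcal K$ be a ball about the origin. The approximate MRAC design of [1, Ch. 12] requires a known regressor $\Psi$ and a decomposition $f=\Theta^\top\Psi+\epsilon_f$, with $\epsilon_f$ bounded on $\mathcal K$.

Suppose that each component of $f$ is uniformly within $\varepsilon$ of a base approximation with coefficient sum at most $S$. Take $\Psi=[\sigma_{\boldsymbol\gamma_1}\ \cdots\ \sigma_{\boldsymbol\gamma_R}]^\top$. On the event of Theorem 4, every such $f$ has a decomposition with

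$$\sup_{x\in\mathcal K}\|\epsilon_f(x)\|\le\sqrt\ell\,(\varepsilon+S\delta_R),\qquad\|\Theta\|_F\le C\sqrt\ell\,S.$$

One draw therefore serves the whole uncertainty class. The bound on $\Theta$, which is needed for parameter projection, does not grow with $R$.

Conversely, let $\Psi$ be *any* regressor with $R$ square integrable entries. By Theorem 1, the class contains an $f$ for which every choice of $\Theta$ leaves

$$\sup_{x\in\mathcal K}\|\epsilon_f(x)\|\ge cS\,E_{CR^{1/n}}(\sigma;I_-).$$

## VII. Conclusion and Future Directions

A single univariate sequence, $E_m(\sigma)$, governs how well shallow networks can be approximated from a fixed subspace. This holds for every activation, and independent sampling attains the resulting rate with at most logarithmic oversampling.

Three questions remain. 1) We have not tracked the dependence of the constants on $n$, or on the distance of the weights from zero. 2) Our lower bounds are in $L_2$, and we do not claim that Theorem 4 is sharp for each activation. 3) Skoda's theorem holds in several variables, so the method may extend to gated and other multivariate activations.

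## References

[1] E. Lavretsky and K. A. Wise, *Robust and Adaptive Control with Aerospace Applications*. Springer, 2013.

[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, 1993.

[3] T. Lekang and A. Lamperski, "Function approximation with randomly initialized neural networks for approximate model reference adaptive control," arXiv:2303.16251, 2023.

[4] A. Lamperski and T. Lekang, "Approximation with random shallow ReLU networks with applications to model reference adaptive control," arXiv:2403.17142, 2024.

[5] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

[6] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, 2024.

[7] L. Wu and J. Long, "A spectral-based analysis of the separation between two-layer neural networks and linear methods," *J. Mach. Learn. Res.*, 2022.

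[8] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," *Ann. Statist.*, 2021.

[9] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *J. Mach. Learn. Res.*, 2017.

[10] J. Chen, Y. Luo, and X. Peng, "A convergence analysis of the random feature method for linear PDEs," arXiv:2611.20951, 2026.

[11] H. Skoda, "Application des techniques $L^2$ à la théorie des idéaux d'une algèbre de fonctions holomorphes avec poids," *Ann. Sci. École Norm. Sup.*, 1972.

[12] L. Ehrenpreis, *Fourier Analysis in Several Complex Variables*. Wiley, 1970.

[13] R. Livni, S. Shalev-Shwartz, and O. Shamir, "On the computational efficiency of training neural networks," *NeurIPS*, 2014.

[14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

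[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1981.

[16] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[17] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[18] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, 1999.

[19] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[20] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

## Appendix I. Useful Relations

### A. Quoted Results

*Skoda's theorem* [11, Thm. 1], in one variable and with his parameter $\alpha=2$. Let $\psi$ be subharmonic on a disc. Let $f$ and $F=(F_1,\dots,F_p)$, $p\ge2$, be holomorphic there, with $\int|f|^2\|F\|^{-6}e^{-\psi}<\infty$. Then $f=\sum_jh_jF_j$ for a holomorphic $h$ satisfying

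$$\int\|h\|^2\|F\|^{-4}e^{-\psi}\le2\int|f|^2\|F\|^{-6}e^{-\psi}.$$

*Sign patterns* [16], [17]. If $D\ge p$, then $D$ real polynomials of degree at most $k$ in $p$ variables take at most $(8ekD/p)^p$ sign patterns, with zero signs allowed.

*Maurey's lemma* [15]. Suppose $\|z_i\|\le\epsilon$ in a Hilbert space and $\sum|\theta_i|\le1$. Then some $\theta'$ with at most $k$ nonzero entries and $\sum|\theta_i'|\le1$ satisfies $\|\sum(\theta_i-\theta_i')z_i\|\le\epsilon/\sqrt k$.

*Jackson's and Bernstein's inequalities* [20]. For $M\ge2l$, with $C$ independent of $l$,

$$E_M^\infty(\tau)\le(C/M)^l\|\tau^{(l)}\|_{\infty,I_+}.\tag{5}$$

For $u\in\mathcal P_m$ and $z\in\mathbb C$, we have $|u(z)|\le e^{m|z|/\rho}\|u\|_{\infty,[-\rho,\rho]}$. Cauchy's estimate then gives

$$|u^{(k)}(0)|\le(em/\rho)^k\|u\|_{\infty,[-\rho,\rho]}.\tag{6}$$

### B. Norms of Neurons

Fix compact neighborhoods $\Upsilon'$ of $\Upsilon$ and $\mathcal K'$ of $\mathcal K$ on which $w\ne0$, $P\ge P_{\min}$ and $\gamma^\top X\in I_+$. Integrating over hyperplanes normal to $w$ gives

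$$\|\tau_\gamma\|_{2,\mathcal K'}\le C\|\tau\|_{2,I_+},\qquad\gamma\in\Upsilon'.\tag{7}$$

Hence each $\sigma_\gamma$ is within $CE_m(\sigma;I_+)$ of the polynomials in $x$ of degree at most $m$. That space has dimension $\binom{m+n}n\le(m+1)^n$. It also follows that $\gamma\mapsto\sigma_\gamma$ is continuous from $\Upsilon'$ into $L_2(\mathcal K')$, as a uniform limit of continuous maps.

### C. Moving One Neuron onto Another

Let $\gamma_0\in\Upsilon$, $U=B_{\gamma_0}(r)$ and $\gamma\in U$. Define

$$T\gamma'=\gamma'+\frac{w^\top w'}{\|w\|^2}(\gamma_0-\gamma),\qquad Hx=x+\frac{(\gamma_0-\gamma)^\top X}{\|w\|^2}\,w .$$

Substitution shows that, for every $\tau$ and $\gamma'$,

$$T\gamma=\gamma_0,\qquad\tau_{T\gamma'}=\tau_{\gamma'}\circ H.\tag{8}$$

Both maps have Jacobian $w^\top w_0/\|w\|^2$. There is a constant $r_1\le1/4$ such that, for all $r\le r_1$, this Jacobian lies in $[1/2,2]$ and

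$$TU\subset B_{\gamma_0}(3r),\qquad B_{\gamma_0}(4r)\subset\Upsilon',\qquad H\mathcal K\subset\mathcal K'.$$

### D. Ridge Leverage Scores

Let $z_0,\dots,z_k$ have Gram matrix $G$. For $\mu>0$, set $\ell_i=[G(G+\mu I)^{-1}]_{ii}\in[0,1)$. If all $z_i$ are within $\epsilon$ of a $D$-dimensional subspace, then

$$\sum_i\ell_i\le D+(k+1)\epsilon^2/\mu.\tag{9}$$

Indeed, the sum equals $\sum_j\lambda_j/(\lambda_j+\mu)$ over the eigenvalues of $G$. Those after the $D$ largest sum to at most $(k+1)\epsilon^2$.

Let $G_{-i}$ omit row and column $i$. Since $1-\ell_i=\mu[(G+\mu I)^{-1}]_{ii}$, Cramer's rule and the Schur complement formula give

$$1-\ell_i=\frac{\mu\det(G_{-i}+\mu I)}{\det(G+\mu I)},\qquad \min_a\Big\{\|a\|^2+\frac1\mu\Big\|z_0-\sum_{j=1}^ka_jz_j\Big\|^2\Big\}=\frac{\ell_0}{1-\ell_0}.\tag{10}$$

### E. Grids for Polynomials

For $m\ge1$, every cube in $\mathbb R^d$ has $(4m+1)^d$ nodes $\xi_i$ and Borel functions $c_i$ such that

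$$p(\xi)=\sum_ic_i(\xi)p(\xi_i),\qquad\sum_i|c_i(\xi)|\le2^d\tag{11}$$

on the cube, for all polynomials $p$ of degree at most $m$.

On $[-1,1]$, use the nodes $\cos(\pi j/(4m))$. Bernstein's inequality for $p(\cos t)$ gives $\|p\|_\infty\le2\max_i|p(\xi_i)|$, so Hahn–Banach supplies admissible coefficients. The admissible choice of least Euclidean norm is semialgebraic in $\xi$, hence Borel. Tensor products give (11).

### F. Gluing Polynomial Approximations

If compact intervals $J_1,J_2$ overlap in positive length, there is an integer $L$, depending only on them, such that

$$E_{LM}(\sigma;J_1\cup J_2)\le L\big(E_M(\sigma;J_1)+E_M(\sigma;J_2)\big),\qquad M\ge1.\tag{12}$$

We may assume that neither interval contains the other. Let $q_1,q_2$ be the best approximations, and let $\epsilon$ be the sum of their errors. Then $\|q_1-q_2\|_{2,J_1\cap J_2}\le\epsilon$. Expanding in Legendre polynomials on the overlap gives $|q_1-q_2|\le e^{CM}\epsilon$ on the union.

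Take the step function that jumps at the midpoint of the overlap and equals one on the side of $J_2$. Let $\chi$ be its Bernstein polynomial of degree $(L-1)M$ on the union, so that $0\le\chi\le1$. By Hoeffding's inequality, $\chi\le e^{-c(L-1)M}$ on $J_1\setminus J_2$, and $1-\chi$ obeys the same bound on $J_2\setminus J_1$. For large $L$, the polynomial $(1-\chi)q_1+\chi q_2$ proves (12).

## Appendix II. Proof of Lemma 1

Assume $\zeta\ne0$, and set

$$\eta=\operatorname{Im}\zeta,\quad t=\frac{s^2|\zeta|}{2\pi},\quad k=\max\{k_0,\lceil t\rceil\},\quad\kappa=\frac tk,\quad D=k^n\ge2R.$$

If $t\le k_0$, then $k=k_0$ and $\kappa=|\zeta|/Z$. Otherwise $1-1/k\le\kappa\le1$. In both cases,

$$\kappa^{n(k-1)}\ge e^{-n}\min\{1,|\zeta|/Z\}^{nk_0}.\tag{13}$$

For offsets $v^0,y^0\in[0,1/k)^n$, form the $D\times D$ matrix

$$A=\big[e^{i\zeta\omega(v^0+l/k,\ y^0+j/k)}\big]_{l,j\in\{0,\dots,k-1\}^n}.$$

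It is a Kronecker product of $n$ matrices $A_p$ of size $k\times k$. Let $\bar v,\bar y$ be the centers of the two grids, and let $z=\zeta s^2/k^2$. After centering the indices of $A_p$, its row factors have product one, and so do its column factors. Vandermonde's formula therefore gives

$$|\det A_p|=\big|e^{i\zeta s(w_{0,p}+s\bar v_p)\bar y_p}\big|^k\prod_{0\le l<j<k}\big|2\sin\big(z(j-l)/2\big)\big|.$$

Euler's product shows that $|\sin u|\ge\sin|u|$ for complex $u$ with $|u|\le\pi$. Concavity gives $\sin(\kappa u)\ge\kappa\sin u$ for $u\in[0,\pi]$. Also, $\prod_{l<j}2\sin(\pi(j-l)/k)=k^{k/2}$, since this is the modulus of the determinant of the Fourier matrix. As $|z|=2\pi\kappa/k$, we obtain

$$|\det A|^{1/D}=\prod_p|\det A_p|^{1/k}\ge e^{-a|\eta|}\kappa^{n(k-1)/2}\sqrt D .$$

Let $\lambda_1\ge\dots\ge\lambda_D$ be the squared singular values of $e^{-a|\eta|}D^{-1/2}A$. Their arithmetic mean is at most one. Their geometric mean is at least $\beta=e^{-4a|\eta|}\kappa^{n(k-1)}$.

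Put $\alpha=R/D\le1/2$ and $t_*=D^{-1}\sum_{j>R}\lambda_j\le1$. Apply the arithmetic–geometric mean inequality separately to the first $R$ values and to the rest:

$$\beta\le\alpha^{-\alpha}\Big(\frac{t_*}{1-\alpha}\Big)^{1-\alpha}\le2\sqrt{t_*}.$$

By the Eckart–Young theorem, every matrix $A'$ of rank at most $R$ thus satisfies

$$D^{-2}\|A-A'\|_F^2\ge e^{2a|\eta|}t_*\ge\tfrac14e^{-6a|\eta|}\kappa^{2n(k-1)}.\tag{14}$$

The projection of $e^{i\zeta\omega(v,\cdot)}$ onto $W$ has the form $\sum_{j\le R}c_j(v)\varphi_j(y)$. Its values on the grid form such a matrix $A'$. Averaging the left side of (14) over the offsets gives the integral in the lemma. The result follows from (13). ∎

## Appendix III. Proof of Theorem 1

*Step 1: Localization.* Write $t_0\in I_-$ as $w_0^\top x_0+b_0$, with $(w_0,b_0)\in\operatorname{int}\Upsilon$ and $x_0\in\operatorname{int}\mathcal K$. Using (1), set

$$x=x_0+sy,\qquad w=w_0+sv,\qquad b=t_0+u-w^\top x_0 .$$

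Then $\gamma^\top X=t_0+u+\omega(v,y)$. Since $a\to0$ as $s\to0$, we can fix $s$ so that $x\in\mathcal K$ and $\gamma\in\Upsilon$ whenever $v,y\in Q$ and $|u|\le13a$. Constants may depend on this choice until Step 5, where only finitely many choices are used.

Let $\Pi$ be the orthogonal projection of $L_2(Q)$ onto the complement of the complex span of $\{f(x_0+s\,\cdot):f\in W\}$. For $\tau\in L_2[-14a,14a]$ and $|u|\le13a$, define $\mathcal R\tau(u)\in L_2(Q\times Q)$ by

$$\mathcal R\tau(u)(v,\cdot)=\Pi\big[\tau(u+\omega(v,\cdot))\big].$$

Fubini's theorem gives

$$\int_{-13a}^{13a}\|\mathcal R\tau(u)\|^2du\le\|\tau\|_{2,[-14a,14a]}^2.\tag{15}$$

For $\tau=\sigma(t_0+\cdot)$, the change of variables also gives

$$\int_{-13a}^{13a}\|\mathcal R\tau(u)\|^2du\le s^{-2n}\Delta^2,\qquad\Delta^2:=\int_\Upsilon\operatorname{dist}(\sigma_\gamma,W)^2d\gamma.\tag{16}$$

Identify $L_2(Q\times Q)$ with $\ell_2$ through an orthonormal basis. For $\tau(t)=e^{i\zeta t}$, we have $\mathcal R\tau(u)=e^{i\zeta u}F(\zeta)$ for an entire function $F:\mathbb C\to\ell_2$. With $\eta=\operatorname{Im}\zeta$, Lemma 1 gives

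$$c\,e^{-3a|\eta|}\min\{1,|\zeta|/Z\}^{nk_0}\le\|F(\zeta)\|\le e^{a|\eta|}.\tag{17}$$

*Step 2: The division integral.* Let $\phi\in L_2[-a,a]$ have norm one and be orthogonal to $\mathcal P_M$. Set $f(\zeta)=\int\phi(t)e^{i\zeta t}dt$. By (17),

$$\mathcal J:=\int_{\mathbb C}|f|^2\|F\|^{-6}e^{-21a|\eta|}\le C\int_{\mathbb C}|f|^2e^{-3a|\eta|}\max\{1,Z/|\zeta|\}^{6nk_0}.$$

Plancherel's theorem gives $\int_{\mathbb R}|f(\xi+i\eta)|^2d\xi\le2\pi e^{2a|\eta|}$. Hence the region $|\zeta|\ge Z$ contributes at most $C$.

The function $f$ vanishes to order at least $M+1$ at zero. The Schwarz lemma on the disc of radius $2Z$ gives

$$|f(\zeta)|\le\sqrt{2a}\,e^{2aZ}\big(|\zeta|/(2Z)\big)^{M+1},\qquad|\zeta|\le Z.$$

If $M\ge3nk_0$, the region $|\zeta|\le Z$ therefore contributes at most $CZ^2e^{4aZ}4^{-M}$. Since $Z$ is a fixed multiple of $k_0$, we conclude that $\mathcal J\le C$ for all $M\ge Ck_0$.

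*Step 3: Division.* We construct entire functions $h_j$ with

$$f=\sum_jh_jF_j,\qquad\int_{\mathbb C}\|h\|^2e^{-25a|\eta|}\le4\mathcal J.\tag{18}$$

By (17), $F=\zeta^dF^\sharp$ for some integer $d\ge0$ and a nowhere vanishing entire $F^\sharp$. Fix a disc about the origin. Dini's theorem, applied to the partial sums of $\|F^\sharp\|^2$, shows that $\|(F_1,\dots,F_p)\|^6\ge\|F\|^6/2$ on this disc for large $p$. Skoda's theorem with $\psi=21a|\eta|$, together with the upper bound in (17), then gives (18) on the disc.

Let the radius tend to infinity. By the submean inequality, the solutions are locally uniformly bounded in $\ell_2$. Montel's theorem and a diagonal argument give a subsequence that converges locally uniformly in each coordinate. It converges weakly in $\ell_2$ at each point, so the identity in (18) persists. Fatou's lemma preserves the bound.

The submean inequality on unit discs now gives

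$$|h_j(\zeta)|\le Ce^{13a|\eta|},\qquad\sum_j\int_{\mathbb R}|h_j|^2\le C.$$

By the Paley–Wiener theorem,

$$h_j(\zeta)=\int_{-13a}^{13a}g_j(u)e^{i\zeta u}du,\qquad\sum_j\int|g_j|^2\le C.$$

*Step 4: Arbitrary activations.* We claim that, for every $\tau\in L_2[-14a,14a]$,

$$\int_{-a}^a\phi\,\tau=\int_{-13a}^{13a}\sum_jg_j(u)\,[\mathcal R\tau(u)]_j\,du.\tag{19}$$

By (15), both sides are bounded linear functionals of $\tau$. By (18), they agree on all exponentials, whose span is dense. This proves (19).

Take $\tau=\sigma(t_0+\cdot)$ and apply Cauchy–Schwarz and (16). The supremum over $\phi$ gives

$$E_M(\sigma;[t_0-a,t_0+a])\le C\Delta,\qquad M\ge CR^{1/n}.$$

*Step 5: Conclusion.* Finitely many of the intervals $(t_0-a,t_0+a)$ cover $I_-$. They are chosen independently of $\sigma$, $W$ and $R$. Applying (12) finitely many times proves (2), and hence the lower bound in (3). For the upper bound, use Appendix I-B with $m=\lfloor R^{1/n}/2\rfloor$, for which $(m+1)^n\le R$. ∎

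## Appendix IV. Proofs of Theorem 2 and Corollary 1

Both bounds in (4) are preserved under linear combinations with $\sum|\theta_i|\le1$. It therefore suffices to approximate single neurons. Cover $\Upsilon$ by finitely many small cubes, each of which still avoids $w=0$ and meets the conditions on $P$ and $I_+$. By a union bound, we may assume that $\Upsilon$ is a cube.

**Claim.** *Fix $\gamma_0\in\Upsilon$. With probability at least $1-2e^{-cR/m^n}$, there is a $\vartheta$, supported on samples in $\Upsilon'$, with*

$$\|\vartheta\|\le1,\qquad\|\sigma_{\gamma_0}-\widehat F_R\|_{2,\mathcal K}\le CE_m(\sigma;I_+).$$

Let $D=\binom{m+n}n$, $k=8D$ and $U=B_{\gamma_0}(r_1)$. Take any $\epsilon>CE_m(\sigma;I_+)$, with $C$ from (7), and set $\mu=8\epsilon^2$.

Draw $\gamma,\gamma_1',\dots,\gamma_k'$ independently and uniformly from $U$. Let $z_0,\dots,z_k\in L_2(\mathcal K')$ be their neurons. By (9) and exchangeability, $\mathbb E\ell_0\le1/4$. Thus $\ell_0\le1/2$ with probability at least $1/2$. Fix a value of $\gamma$ for which the conditional probability is at least $1/2$.

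On this event, (10) gives a vector $a$ with $\|a\|\le1$ and

$$\Big\|\sigma_\gamma-\sum_ja_j\sigma_{\gamma_j'}\Big\|_{2,\mathcal K'}\le\sqrt8\,\epsilon.$$

Composing with $H$ and using (8) gives

$$\Big\|\sigma_{\gamma_0}-\sum_ja_j\sigma_{T\gamma_j'}\Big\|_{2,\mathcal K}\le4\epsilon.$$

The map $T$ is fixed, so the points $T\gamma_j'$ are iid uniform on $TU$.

The density $P$ is at least $\beta=P_{\min}|U|/2$ times the uniform density on $TU$. We can therefore generate each sample from $P$ by marking it with probability $\beta$, drawing it uniformly from $TU$ if it is marked, and using the remaining distribution otherwise. By Chebyshev's inequality, a block of $\lceil8k/\beta\rceil\le Cm^n$ samples has at least $k$ marks with probability at least $1/2$.

Each block thus achieves error $4\epsilon$ with probability at least $1/4$. Disjoint blocks are independent, which gives the stated probability. This probability bound is uniform in $\epsilon$. Letting $\epsilon$ decrease and using compactness of the unit ball proves the claim, including when $E_m(\sigma;I_+)=0$.

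Part i) follows by a union bound over the $N$ neurons. For part ii), take a union bound over the $(4m+1)^{n+1}$ nodes of (11) in $\Upsilon$. If $q\in\mathcal P_m$ is the best approximation to $\sigma$, then $q_\gamma=\sum_ic_i(\gamma)q_{\xi_i}$. By (7),

$$\Big\|\sigma_\gamma-\sum_ic_i(\gamma)\sigma_{\xi_i}\Big\|_{2,\mathcal K}\le CE_m(\sigma;I_+)\qquad\text{for all }\gamma\in\Upsilon.$$

Combining the coefficient vectors of the nodes with the weights $c_i(\gamma)$ proves ii).

For Corollary 1, allow constants to depend on $\sigma$. The distance of $\sigma_\gamma$ from $V_R$ is bounded uniformly in $\gamma$. Applying the claim with $m=\lceil(C/t)^{1/\alpha}\rceil$ gives

$$\mathbb P\big(\operatorname{dist}(\sigma_\gamma,V_R)>t\big)\le2\exp(-cRt^{n/\alpha}),\qquad t>0.$$

Integration gives $\mathbb E\operatorname{dist}(\sigma_\gamma,V_R)^2\le CR^{-2\alpha/n}$. Minkowski's inequality extends this to $\mathcal N$. The lower bound follows by taking expectations in (2) with $W=V_R$, and the order of $d_R$ follows from (3). ∎

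## Appendix V. Proof of Theorem 3

*Part i).* Take $D$, $k=8D$, $\epsilon$ and $\mu$ as in Appendix IV. The hypothesis allows us to assume $k\le N/2$. Choose $\gamma_1,\dots,\gamma_k\in\Upsilon$ to maximize $\det(G+\mu I)$, where $G$ is the Gram matrix of their neurons in $L_2(\mathcal K)$.

Adjoin any $\gamma_0\in\Upsilon$. By maximality and (10), $\ell_0$ is the smallest of the $k+1$ scores. By (9), it is at most $1/4$. Hence every neuron with $\gamma\in\Upsilon$ has a decomposition

$$\sigma_\gamma=\sum_{j=1}^ka_j(\gamma)\sigma_{\gamma_j}+r^\gamma,\qquad\|a(\gamma)\|\le1,\quad\|r^\gamma\|_{2,\mathcal K}\le\sqrt8\,\epsilon.$$

Given $f=\sum_i\theta_i\sigma_{\xi_i}\in\mathcal N$, apply Maurey's lemma with $N-k$ terms to $\sum_i\theta_ir^{\xi_i}$. The network

$$\sum_i\theta_i'\sigma_{\xi_i}+\sum_i(\theta_i-\theta_i')\sum_ja_j(\xi_i)\sigma_{\gamma_j}$$

has at most $N$ neurons and is within $4\epsilon/\sqrt N$ of $f$. Its coefficient sum is at most $1+2\sqrt k\le3\sqrt N$. Letting $\epsilon$ decrease proves i).

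*Part ii).* Let $D=\lceil C_1N\log M\rceil$ for a large constant $C_1$, and let $d=d_{2D}$. If $d=0$, the assertion follows from Theorem 1, so assume $d>0$.

Choose $2D$ neurons with parameters in $\Upsilon$ whose Gram matrix $G$ has maximal determinant. This determinant is positive. Each chosen neuron is at distance at least $d$ from the span of the others, since otherwise replacing it would increase the determinant. Therefore $\operatorname{tr}G^{-1}\le2D/d^2$, and $G$ has at least $D$ eigenvalues of size at least $d^2/2$.

Let $u_1,\dots,u_D$ be the corresponding orthonormal functions in the span of these neurons. For $s\in\{-1,1\}^D$, set

$$f_s=\frac d{2D}\sum_{l=1}^Ds_lu_l .$$

Its coefficient vector in the $2D$ neurons has Euclidean norm at most $(2D)^{-1/2}$. Hence $f_s\in\mathcal N$.

Let $q\in\mathcal P_M$ be the best approximation to $\sigma$ on $I_+$. The numbers $\langle\sum_{i\le N}\theta_iq_{\gamma_i},u_l\rangle$ are $D$ polynomials of degree at most $M+1$ in $p=(n+2)N$ variables. Count zero as a positive sign. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all sign vectors. For large $C_1$,

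$$\big(8e(M+1)D/p\big)^p\,e^{-D/8}<1.$$

Some $s$ therefore differs from every attainable sign pattern in at least $D/4$ places. By Bessel's inequality, $f_s$ is at distance at least $d/(4\sqrt D)$ from every $N$-neuron network with activation $q$.

By (7), replacing $q$ with $\sigma$ changes an admissible network by at most $CS\,E_M(\sigma;I_+)$. Bounding $d$ from below by Theorem 1 completes the proof. ∎

## Appendix VI. Proof of Lemma 2

Take $r\le r_1$, and let $\epsilon=E_m^\infty(\sigma)$. Write $\sigma=q+h$ on $I_+$, with $q\in\mathcal P_m$ and $|h|\le\epsilon$. Extend $h$ by zero and redefine $\sigma=q$ outside $I_+$. This does not affect the statement.

*Step 1: Mollifying the bias.* Let $l=\lceil\log_2(m/r)\rceil$, $\rho=r/2$ and $s=\rho/(20m)$. Let $\kappa$ be the density of a sum of $l$ independent uniform variables on $[-s/l,s/l]$.

The function $\Phi(z)=\int\kappa(t)e^{-zt}dt$ satisfies $|\Phi-1|\le1/2$ for $|z|\le1/(3s)$. Thus $1/\Phi=\sum_kc_kz^k$ with $|c_k|\le2(3s)^k$. For $p\in\mathcal P_m$, put $u=\kappa*p=\Phi(d/dt)p$. Since $3e/20<1/2$, inequality (6) gives

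$$|p(0)|=\Big|\sum_kc_ku^{(k)}(0)\Big|\le4\|u\|_{\infty,[-\rho,\rho]}.$$

By Hahn–Banach, there is a signed measure $\pi$ on $[-\rho,\rho]$, of total variation at most $4$, with $p(0)=\int(\kappa*p)\,d\pi$ for all $p\in\mathcal P_m$. Define

$$\mathcal V\tau(t)=\int(\kappa*\tau)(t+t')\,d\pi(t')=\int\tau(t+u)v(u)\,du.$$

The kernel $v$ is supported in $[-r,r]$ and has $\int|v|\le4$. The operator $\mathcal V$ fixes $\mathcal P_m$, so $|\sigma-\mathcal V\sigma|\le5\epsilon$.

Differentiating each of the $l$ convolution factors once gives $|(\mathcal Vh)^{(l)}|\le4(l/s)^l\epsilon$ almost everywhere. Apply (5) with $M=\lceil Clm/r\rceil$ and $C$ large. This yields $\tilde q\in\mathcal P_M$ with

$$\|\mathcal V\sigma-\tilde q\|_{\infty,I_+}\le4\cdot2^{-nl}\epsilon\le4(r/m)^n\epsilon.\tag{20}$$

*Step 2: Reproducing $\tilde q$.* Let $\mathcal G$ be the span of the functions $\gamma\mapsto\tilde q(\gamma^\top X)$, for $x\in\mathbb R^n$. Expanding in monomials of $x$ shows that $D:=\dim\mathcal G\le(M+1)^n$. By (8), $\mathcal G$ is invariant under composition with each map $T$.

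Let $\varphi_1,\dots,\varphi_D$ be a basis of $\mathcal G$ that is orthonormal in $L_2(U)$, where $U=B_{\gamma_0}(r)$. Some $\gamma\in U$ satisfies $\sum_i\varphi_i(\gamma)^2\le D/|U|$. With the corresponding $T$, every $G\in\mathcal G$ satisfies

$$G(\gamma_0)^2=(G\circ T)(\gamma)^2\le\frac D{|U|}\int_U(G\circ T)^2\le\frac{2D}{|U|}\int_{B_{\gamma_0}(3r)}G^2.$$

The Riesz representation theorem gives $g_0$, supported in $B_{\gamma_0}(3r)$, such that

$$\int g_0(\gamma)\tilde q_\gamma\,d\gamma=\tilde q_{\gamma_0},\qquad\int g_0^2\le\frac{2D}{|U|},\qquad\int|g_0|\le C\sqrt D\le C(m/r)^n.$$

*Step 3: Combining the kernels.* Set $g(w,b)=\int g_0(w,b-u)v(u)\,du$. It is supported in $B_{\gamma_0}(4r)$. Young's inequality gives $\int g^2\le16\int g_0^2$, which is the required norm bound. Finally,

$$\int g(\gamma)\sigma_\gamma\,d\gamma=\int g_0(\gamma)(\mathcal V\sigma)_\gamma\,d\gamma .$$

By (20), this is uniformly within $C\epsilon$ of $\tilde q_{\gamma_0}$ on $\mathcal K$, and hence within $C\epsilon$ of $\sigma_{\gamma_0}$. ∎

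## Appendix VII. Proof of Theorem 4

*Reductions.* The construction uses only neurons whose inputs stay in $I_+$. Replace $\sigma$ by its best uniform approximation of degree $M$. This at most doubles $E_m^\infty$, and undoing the replacement costs at most $(1+\sqrt R\|\vartheta\|)E_M^\infty(\sigma)$.

We may thus assume $\sigma\in\mathcal P_M$ and aim for error $C\epsilon$, where $\epsilon=E_m^\infty(\sigma)$. The case $\epsilon=0$ follows from Theorem 2, so let $\epsilon>0$. Let $q\in\mathcal P_m$ attain this error.

As before, we may take $\Upsilon$ to be a cube and approximate single neurons. We may also enlarge $\mathcal K$ slightly to a finite union of cubes. By (11), there is then a set $\Xi\subset\mathcal K$ of at most $CM^n$ points such that

$$\|p\|_{\infty,\mathcal K}\le2^n\max_\Xi|p|\tag{21}$$

for all polynomials $p$ of degree at most $M$.

Set $\Lambda=\log(2M/\nu)$ and $J=\lceil(n+1)\Lambda\rceil$. Fix a slightly larger concentric cube $\Upsilon_0$ to which the claim of Appendix IV and Lemma 2 still apply. Choose equally spaced concentric cubes

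$$\Upsilon_0\supset\Upsilon_1\supset\dots\supset\Upsilon_J=\Upsilon.$$

Take $r=c/J$. For a parameter in $\Upsilon_j$, $j\ge1$, the function $g$ of Lemma 2 is supported in $\Upsilon_{j-1}$ and satisfies

$$\int g^2\le Cm^n\Lambda^{3n+1}.\tag{22}$$

*Stages.* Define the *cost* of a coefficient vector $a$ for a parameter $\gamma$ as

$$\epsilon^{-1}\Big\|\sigma_\gamma-\sum_ia_i\sigma_{\boldsymbol\gamma_i}\Big\|_{\infty,\mathcal K}+\|a\|.$$

Stage $j$ uses fresh samples, along with the earlier ones, to construct a Borel map $\gamma\mapsto a(\gamma)$ on $\Upsilon_j$ with cost at most $B_j$.

It suffices to treat the $(4m+1)^{n+1}$ nodes of (11) in $\Upsilon_j$. Indeed, suppose that each node has a vector of cost at most $B$. Since (11) reproduces $q_\gamma$, the map $a(\gamma)=\sum_ic_i(\gamma)a(\xi_i)$ has cost at most $C_0(B+1)$, where $C_0=2^{n+1}+1$.

*Stage 0.* Apply the claim of Appendix IV to the activation $q$, using $\lceil Cm^n\Lambda\rceil$ samples. Except with probability $\nu/(J+1)$, every node $\xi$ has a vector $a$ with $\|a\|\le1$ and $q_\xi=\sum_ia_iq_{\boldsymbol\gamma_i}$. By Cauchy–Schwarz, we can take

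$$B_0=C\sqrt{m^n\Lambda}\le C2^J.$$

*Stage $j\ge1$.* Condition on the earlier samples and on their success. Let $a(\gamma)$ be the map from stage $j-1$, and let

$$p^\gamma=\sigma_\gamma-\sum_ia_i(\gamma)\sigma_{\boldsymbol\gamma_i}$$

be its residual. Fix a node $\xi$ of $\Upsilon_j$, with its function $g$ from Lemma 2.

On a block of $k$ fresh samples, set $t_i=g(\boldsymbol\gamma_i)/(kP(\boldsymbol\gamma_i))$. Set $t_i=0$ for all other samples, and for samples outside the support of $g$. Define

$$a^*=\int g(\gamma)a(\gamma)\,d\gamma-\sum_it_ia(\boldsymbol\gamma_i),\qquad p^*=\int g(\gamma)p^\gamma\,d\gamma-\sum_it_ip^{\boldsymbol\gamma_i}.$$

The coefficient vector $a^*+t$ leaves the residual

$$\sigma_\xi-\sum_i(a_i^*+t_i)\sigma_{\boldsymbol\gamma_i}=\Big(\sigma_\xi-\int g(\gamma)\sigma_\gamma\,d\gamma\Big)+p^*.$$

By Lemma 2, its cost is at most $C+\epsilon^{-1}\|p^*\|_{\infty,\mathcal K}+\|a^*\|+\|t\|$.

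Put $\delta^2=(kP_{\min})^{-1}\int g^2$. Both $a^*$ and $p^*$ are sums of independent centered terms. Second moments give $\mathbb E\|t\|\le\delta$ and $\mathbb E\|a^*\|\le\delta B_{j-1}$. Symmetrization and the bound for a finite maximum of Rademacher sums give

$$\mathbb E\max_\Xi|p^*|\le2\sqrt{2\log(2\,\#\Xi)}\ \epsilon B_{j-1}\,\mathbb E\|t\|\le C\sqrt\Lambda\,\delta\epsilon B_{j-1}.$$

Take $k=\lceil Cm^n\Lambda^{3n+2}\rceil$ with $C$ large. By (21), (22) and Markov's inequality, the cost is at most $C+B_{j-1}/(2C_0)$ with probability at least $1/2$.

Use $\lceil C\Lambda\rceil$ independent blocks, shared among the nodes. By a union bound, every node has a successful block, except with probability $\nu/(J+1)$. We can therefore take $B_j=B_{j-1}/2+C$.

All stages succeed with probability at least $1-\nu$, and then $B_J\le2^{-J}B_0+C\le C$. The construction uses at most $Cm^n\Lambda^{3n+4}$ samples, which proves the theorem. ∎
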